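# A dual MPC formulation for Gaussian process models that is complete up to explicit margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) schemes for Gaussian process (GP) models can be infeasible for tasks that a learning controller could perform safely. In this paper, we present a family of formulations with a converse guarantee. We consider nonlinear systems with an unknown scalar function, bounded disturbances and measurement errors, and a tube whose contraction rate exceeds the Lipschitz gain of that function. Level $b$ of the family plans for at most $b$ future model updates, which divides the GP error bound in the tube dynamics by $\sqrt{b+1}$. Over $N$ steps it uses at most $\binom{2N+b}{b}$ scenarios, regardless of the kernel, the data and the state dimension. Feasibility ensures constraint satisfaction with high probability. Conversely, level $b$ is feasible whenever some deterministic causal controller solves the task with margins proportional to the reduced error bound, the noise bounds and the sampling period. It then attains that controller's worst-case cost up to a term of the same order per unit time. We extend the safety guarantee and its converse to an infinite horizon without terminal ingredients. Among formulations that cover the trajectories by convex tubes, the logarithm of the number of scenarios is optimal in the worst case up to a constant factor.

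## 1 Introduction

Model predictive control (MPC) enforces constraints by optimizing over predicted trajectories [1]. When part of the dynamics is unknown, Gaussian processes (GPs) provide both a model and a bound on its error, and their use in MPC is surveyed in [2]. Robust GP-MPC schemes propagate this bound along the prediction [3], [4]. In particular, Dubied, Lahr, Zeilinger and Köhler [4] use contraction metrics [5], [6] to reduce the propagation to one scalar differential equation, and they retain recursive feasibility when the GP is updated online.

These results show that a feasible optimization problem gives a safe controller. They do not say what infeasibility means, and there are two reasons why it may mean little. First, a pointwise error bound ignores that the errors at different states come from a single function. Second, the plan must be safe before any new measurement is taken, although the controller will later react to its measurements.

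The sampling-based scheme of [7] addresses the first issue. It uses one input sequence for all sampled models, and the exponent in its sample bound grows with the dimension of the GP input. The method of [8] guarantees the exploration of a connected set of safe policies, using plans that are safe for all currently plausible models.

The second issue is the subject of dual control [9]. Scenario trees can represent future reactions [10], [11], and they have been combined with parameter learning [12] and with GPs [13]. Full trees grow exponentially with the horizon and are usually truncated. Safe exploration can also be obtained from backup policies [14]. Converse guarantees up to a margin are known for finite abstractions, which discretize the state space of a given model [15], [16]. We are not aware of a GP-MPC formulation of polynomial size in the horizon that is guaranteed to be feasible when a learning controller succeeds with a margin.

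*Contribution:* We propose a dual GP-MPC formulation with a level $b\in\mathbb N$. The proposed approach

1. replaces the GP error bound $w$ in the tube of [4] by $w/\sqrt{b+1}$, plus noise and sampling terms, using at most $b$ model updates and $\binom{2N+b}{b}$ scenarios (Prop. 1);
2. ensures constraint satisfaction, a cost bound, and recursive feasibility on a shrinking horizon (Thm. 1);
3. is feasible, with nearly the same worst-case cost, whenever any deterministic causal controller solves the task with explicit margins (Thm. 2);
4. gives finite certificates of infinite-horizon safety, with an analogous converse (Thm. 3);
5. has the optimal size exponent, up to a constant factor, among formulations based on convex tubes (Thm. 4).

Theorem 2 is the main result. It involves no linearization, convexity or matching condition, and the competing controller may explore actively. We require bounded noise and, as for a bounded tube in [4], a contraction rate larger than the Lipschitz gain of the unknown function (Asm. 1, 2). Without noise, the margins vanish as $b\to\infty$ and the sampling period tends to zero. With noise, they tend to a multiple of the noise bounds.

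The approach builds on two established ideas. The bound on the number of updates is the perceptron argument [17], which enters adaptive control through finitely convergent dead-zone algorithms [18]; see [19] for mistake bounds in online control. Indexing predictions by their corrections comes from online learning [20], [21]. Here the corrections are placed at nominal states that are decision variables, and scenarios that no model can explain are released from the constraints. This allows an arbitrary controller to be converted into a feasible plan.

*Outline:* Section 2 gives the problem setup. Section 3 presents the formulation and its closed-loop guarantees, and Section 4 the converse results. Section 5 provides an analytical example. The proofs are in Appendix A.

*Notation:* The integers are denoted by $\mathbb Z$, the non-negative integers by $\mathbb N$, and the Euclidean norm by $\|\cdot\|$. For a kernel $k$, $\|\cdot\|_k$ is the norm of its reproducing kernel Hilbert space (RKHS). For a non-empty string $s$ of integers, $s_{\rm end}$ is its last entry and $s^-$ is the string without that entry. We write $r\preceq s$ if $r$ is a non-empty prefix of $s$, including $r=s$.

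## 2 Problem setup & preliminaries

### 2.1 Problem setup

As in [4], we consider
$$
\dot x=F(x,u,g(x))+E(x)d,\qquad F(x,u,a):=f(x)+B(x)u+Ga, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and an unknown function $g:\mathbb R^n\to\mathbb R$. The disturbance $d(t)$ lies in a compact set $\mathbb D\ni0$. The known functions $f,B,E$ are Lipschitz continuous. Closed-loop solutions are assumed to exist, and all statements hold for every solution.

The constraint set $\mathcal Z=\{(x,u):h_j(x,u)\le0\ \forall j\}$ is compact and defined by finitely many continuous functions. Its projection on the state is $\mathcal Z_x$, and $x(0)=x_0\in\mathcal Z_x$. The sampling times are $t_k=kT_s$ and the horizon is $T_f=NT_s$. The *task* is to ensure
$$
(x(t),u(t))\in\mathcal Z\quad\forall t\in[0,T_f),\qquad h_f(x(T_f))\le0, \tag{2}
$$
with a small cost $\int_0^{T_f}\ell(x,u)\,dt$, where $\ell$ is continuous. If a terminal controller keeps the system safe from $\{h_f\le0\}$, then (2) gives safety for all times.

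### 2.2 Model learning with Gaussian processes

Consider a GP with a continuous kernel $k$ and regularization $\varsigma>0$, conditioned on offline data $(\hat x_i,\hat y_i)$ with Gram matrix $K$. We denote its posterior mean by $\mu$, its posterior covariance by $\Sigma$, and set $\sigma(x)=\Sigma(x,x)^{1/2}$. We suppose $k(x,x)>0$, so that $\sigma(x)>0$. The RKHS norms are related by $\|q\|_\Sigma^2=\|q\|_k^2+\varsigma^{-2}\sum_i q(\hat x_i)^2$ [22].

**Lemma 1** (cf. [23, Thm. 3.11]). *Suppose $\|g\|_k\le B_g$, and that the offline noise is $R$-sub-Gaussian conditionally on the past and on the current input location. Then, with probability at least $1-p$,*
$$
\|g-\mu\|_\Sigma\le\beta:=B_g+\frac R\varsigma\sqrt{\ln\det(I+\varsigma^{-2}K)+2\ln(1/p)}. \tag{3}
$$

The ellipsoid (3) implies the usual pointwise bound $|g(x)-\mu(x)|\le w(x):=\beta\sigma(x)$. We set $\bar w:=\max_{\mathcal Z_x}w$.

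**Assumption 1.**

(i) The function $g$ belongs to a known closed convex subset $\mathcal G$ of the ellipsoid (3), with $\beta>0$.

(ii) The state is measured. At each $t_k$, a value $y_k$ with $|y_k-g(x(t_k))|\le\bar\varepsilon$ is available.

(iii) Every $\tilde g\in\mathcal G$ is continuously differentiable, and there is $L_t>0$ with
$$
\Big|\frac{\partial\tilde g}{\partial x}\big(F(x,u,a)+E(x)d\big)\Big|\le L_t
$$
for all $\tilde g\in\mathcal G$, $(x,u)\in\mathcal Z$, $d\in\mathbb D$ and $|a-\tilde g(x)|\le\bar w$. We write $\Delta:=L_tT_s$.

**Remark 1.** All results are deterministic given Assumption 1. By Lemma 1, the closed-loop guarantees therefore hold with probability at least $1-p$. The set $\mathcal G$ may include further knowledge, such as a Jacobian bound. Condition (ii) needs no additional sensor: for $G\ne0$, differencing the state over a window of length $\tau$ before $t_k$ gives $\bar\varepsilon=\max|G^\dagger E(x)d|+L_t\tau$. Condition (iii) holds for twice continuously differentiable kernels.

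### 2.3 Tube ingredients

Let $V$ be a distance on $\mathbb R^n$ that is bounded above and below by positive multiples of the Euclidean distance. Let $\kappa(x,z,v)$ be a feedback and let $c_j\ge0$. For $\gamma\ge0$, define
$$
\mathcal A_\gamma:=\{(x,z,v):(z,v)\in\mathcal Z,\ \ h_j(z,v)+c_j(V(x,z)-\gamma)\le0\ \ \forall j\}.
$$

**Assumption 2.** There are constants $c_\ell,L_g,G_M,E_M\ge0$ and $\rho,\gamma_0>0$ with the following properties.

(i) For $(x,z,v)\in\mathcal A_0$ and $u=\kappa(x,z,v)$,
$$
(x,u)\in\mathcal Z,\quad \ell(x,u)\le\ell(z,v)+c_\ell V(x,z),\quad |g(x)-g(z)|\le L_gV(x,z).
$$
Moreover, $h_f(x)\le h_f(z)+V(x,z)$ for all $x,z$.

(ii) Along $\dot x=F(x,\kappa(x,z,v),a)+E(x)d$ and $\dot z=F(z,v,\bar a)$, for almost all times at which $(x,z,v)\in\mathcal A_{\gamma_0}$,
$$
\dot V\le-\rho V+G_M|a-\bar a|+E_M .
$$

(iii) $L_G:=G_ML_g<\rho$.

These are the estimates that [4, App. A] and [6] derive from a contraction metric, with $V$ the Riemannian distance. Here the metric concerns the known part of (1), is constant along $G$, and is designed on a neighborhood of $\mathcal Z$.

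## 3 Dual GP-MPC

We first show that few model updates suffice for accurate predictions (Sec. 3.1). We then plan for all such updates in an optimal control problem (OCP, Sec. 3.2) and analyze the closed loop (Sec. 3.3).

### 3.1 Robust prediction with few model updates

Fix a level $b\in\mathbb N$ and define
$$
\alpha:=\frac{\beta}{\sqrt{b+1}},\qquad w_b(x):=\frac{w(x)}{\sqrt{b+1}},\qquad \phi_\zeta:=\frac{\Sigma(\zeta,\cdot)}{\sigma(\zeta)}.
$$
Adding $\alpha\phi_\zeta$ to a model raises its value at $\zeta$ by $w_b(\zeta)$. Starting from $\bar g_{-1}=\mu$, and given points $\zeta_k$, values $y_k$ and tolerances $m_k\ge0$, let $i_k$ be the integer of smallest modulus such that
$$
|y_k-\bar g_k(\zeta_k)|\le w_b(\zeta_k)+m_k,\qquad \bar g_k:=\bar g_{k-1}+i_k\alpha\phi_{\zeta_k}. \tag{4}
$$

**Proposition 1.** *Suppose (3) holds and $|y_k-g(\zeta_k)|\le m_k$ for all $k$. Then $\sum_k i_k^2\le b$, however the points are chosen. At most $\binom{2N+b}{b}$ integer strings of length $N$ satisfy this bound.*

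Thus the model changes at most $b$ times over any horizon. For the ellipsoid (3), the factor $\sqrt{b+1}$ cannot be improved. Indeed, at $b+1$ points that are uncorrelated under $\Sigma$, the ellipsoid allows every sign pattern $g-\mu=\pm w_b$. At each point, the sign can be chosen so that the current model errs by at least $w_b$. A strictly smaller error then requires $b+1$ changes.

### 3.2 Dual GP-MPC optimal control problem

The *nodes* of the scenario tree are the integer strings $s$ with $\|s\|^2\le b$. The root is the empty string, and the leaves, or *scenarios*, have length $N$. A node of length $k+1$ describes the interval $[t_k,t_{k+1})$ after the updates $s=(i_0,\dots,i_k)$.

Let $\mathcal U$ be a fixed class of bounded measurable input segments on $[0,T_s)$. Constant segments give finitely many decision variables. A *plan* assigns to each non-empty node an input $v_s\in\mathcal U$ and an initial scaling $\delta_s(0)\ge\delta_{s^-}(T_s)$. With $\zeta_s:=z_{s^-}(T_s)$, it determines
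$$
\bar g_s=\bar g_{s^-}+s_{\rm end}\,\alpha\phi_{\zeta_s},\qquad a_s=\bar g_s(\zeta_s), \tag{5a}
$$
$$
\dot z_s=F(z_s,v_s,a_s),\qquad z_s(0)=\zeta_s, \tag{5b}
$$
$$
\dot\delta_s=-\rho\delta_s+L_G\delta_s(0)+G_M\big(w_b(\zeta_s)+2\bar\varepsilon+\Delta\big)+E_M . \tag{5c}
$$
At the root, $\bar g_\emptyset=\mu$, $z_\emptyset(T_s)=x_0$ and $\delta_\emptyset(T_s)=0$. The updates are placed at nominal states, so every future model is an explicit function of the plan.

Some scenarios cannot occur, for example because they assign very different values to the same state. We call $s$ *plausible* if some $\tilde g\in\mathcal G$ satisfies
$$
|\tilde g(\zeta_r)-a_r|\le e_r:=w_b(\zeta_r)+2\bar\varepsilon+2L_g\delta_r(0)\qquad\forall r\preceq s. \tag{6}
$$
Constraints should be imposed only at plausible nodes. Since plausibility depends on the plan, we express it through multipliers $\lambda_s=(\lambda_{s,r})_{r\preceq s}$ and
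$$
\Psi_s:=\sum_{r\preceq s}\big(\lambda_{s,r}a_r-|\lambda_{s,r}|e_r\big)-\max_{\tilde g\in\mathcal G}\sum_{r\preceq s}\lambda_{s,r}\tilde g(\zeta_r). \tag{7}
$$
If $\mathcal G$ is the ellipsoid (3), the maximum equals $\sum_r\lambda_{s,r}\mu(\zeta_r)+\beta\big(\sum_{r,r'}\lambda_{s,r}\lambda_{s,r'}\Sigma(\zeta_r,\zeta_{r'})\big)^{1/2}$.

**Lemma 2.** *Let Assumption 1(i) hold. If $s$ is plausible, then $\Psi_s\le0$ for all $\lambda_s$. Otherwise, $\Psi_s$ is unbounded above in $\lambda_s$.*

The OCP of level $b$ is
$$
\begin{aligned}
\min_{v,\,\delta(0),\,\lambda,\,J}\quad&J\\
\text{s.t.}\quad&(5),\qquad \delta_s(0)\ge\delta_{s^-}(T_s),\\
&h_j(z_s(\tau),v_s(\tau))+c_j\delta_s(\tau)\le\Psi_s&&\forall s\neq\emptyset,\ j,\ \tau\in[0,T_s),\\
&h_f(z_s(T_s))+\delta_s(T_s)\le\Psi_s&&\text{for all leaves }s,\\
&\sum_{r\preceq s}\int_0^{T_s}\big(\ell(z_r,v_r)+c_\ell\delta_r\big)\,d\tau\le J+\Psi_s&&\text{for all leaves }s.
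\end{aligned}\tag{8}
$$
The tree is fixed in advance, and (8) has no integer variables. For $b=0$, it has one scenario and is a sampled version of the robust prediction in [4], with the extra term $2\bar\varepsilon+\Delta$. For $b=1$, it has $2N+1$ scenarios.

The dual effect enters through (6). Visiting a state makes later scenarios that contradict the value found there implausible, which removes their constraints.

### 3.3 Algorithm and theoretical properties

**Algorithm 1** (Online computations). Find a feasible point of (8) and set $s=\emptyset$. At each $t_k$, $k=0,\dots,N-1$:

1. Set $\zeta_k=z_s(T_s)$ and $m_k=\bar\varepsilon+L_gV(x(t_k),\zeta_k)$.
2. Compute $i_k$ from (4) and append it to $s$.
3. Optionally, shrink $\mathcal G$ to a closed convex subset that contains $g$. Re-optimize (8) over $s$ and its descendants, keeping the executed nodes fixed and without increasing $J$.
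4. Apply $u(t)=\kappa(x(t),z_s(t-t_k),v_s(t-t_k))$ on $[t_k,t_{k+1})$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that (8) has a feasible point with value $J$. Then Algorithm 1, started from this point, ensures:*

1. *Recursive feasibility: step 2 always selects a node of the tree, and the problem in step 3 is feasible. The nominal model changes at most $b$ times.*
2. *Constraint satisfaction: (2) holds.*
3. *Performance: $\int_0^{T_f}\ell(x,u)\,dt\le J$.*

## 4 Completeness

We now show that (8) is feasible whenever the task can be solved with sufficient margins (Sec. 4.1). We then treat the infinite horizon (Sec. 4.2) and the necessary number of scenarios (Sec. 4.3).

### 4.1 Comparison with causal controllers

A *causal controller* is a map $\pi$ from piecewise continuous scalar signals $a$ to input signals $u$. The segment of $u$ on $[t_k,t_{k+1})$ must belong to $\mathcal U$ and may depend only on $a|_{[0,t_{k+1})}$. The response to $a$ is the solution of
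$$
\dot\xi=F(\xi,u,a),\qquad \xi(0)=x_0 .
$$
The signal $a$ stands for the value of the unknown term, and it determines the state and its derivative. Hence the definition includes every deterministic controller with inputs in $\mathcal U$ that uses state and derivative measurements. Its memory and computation are unrestricted. If $\mathcal U$ contains all bounded measurable segments, continuous-time controllers are included as well.

We call $a$ *$\eta$-consistent up to $t$* if some $\tilde g\in\mathcal G$ satisfies $|a-\tilde g(\xi)|\le\eta$ on $[0,t)$.

**Definition 1.** A causal controller is *$(\eta,\delta)$-safe on $[0,T)$* if, for every finite $t\le T$ and every $a$ that is $\eta$-consistent up to $t$,
$$
h_j(\xi,u)+c_j\delta\le0\quad\text{on }[0,t)\quad\forall j. \tag{9}
$$
It *solves the task with margins $(\eta,\delta)$ and cost $J_\pi$* if it is $(\eta,\delta)$-safe on $[0,T_f)$, and every $a$ that is $\eta$-consistent up to $T_f$ gives $h_f(\xi(T_f))+\delta\le0$ and $\int_0^{T_f}\ell(\xi,u)\,dt\le J_\pi$.

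In words, the controller tolerates an additive perturbation of size $\eta$ on the unknown term and keeps a margin $\delta$ to the constraints. The margins needed at level $b$ are
$$
\delta_b:=\frac{G_M\big(\frac{\bar w}{\sqrt{b+1}}+2\bar\varepsilon+\Delta\big)+E_M}{\rho-L_G},\qquad
\eta_b(\delta):=\frac{\bar w}{\sqrt{b+1}}+2\bar\varepsilon+\Delta+2L_g\delta . \tag{10}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\eta_b(\delta_b)\le\bar w$. Suppose that some causal controller solves the task with margins $(\eta_b(\delta_b),\delta_b)$ and cost $J_\pi$. Then (8) has a feasible point with*
$$
J=J_\pi+c_\ell\delta_bT_f .
$$
*Started from this point, or from any better one, Algorithm 1 ensures (2) for system (1) with at most this cost.*

The condition $\eta_b(\delta_b)\le\bar w$ only excludes perturbations larger than the entire model uncertainty. The controller $\pi$ need not be known. Consequently, infeasibility of (8) proves that no causal controller solves the task with these margins.

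Theorem 2 also bounds how much learning is needed. Whatever $\pi$ does with its measurements, it can be replaced by a tube controller that adds at most $b$ kernel functions to the offline GP mean.

### 4.2 Infinite horizon without terminal ingredients

Between model updates, a plan can be closed into a loop. Consider a finite tree of strings with $\|s\|^2\le b$, in which the root and every other non-leaf node have all their admissible children. A plan on this tree is *cyclic* if:

(a) every plausible node satisfies $h_j(z_s,v_s)+c_j\delta_s\le0$ on $[0,T_s)$ for all $j$;

(b) every plausible leaf $s$ has a *return node* $s'$, obtained by deleting one or more trailing zeros from $s$, such that
$$
V(z_s(T_s),z_{s'}(T_s))+\delta_s(T_s)\le\delta_r(0)\quad\text{for all children $r$ of }s'. \tag{11}
$$

To execute a cyclic plan, we run Algorithm 1 for all $k\in\mathbb N$ without step 3. After a leaf has been executed, it is replaced by its return node.

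**Theorem 3.** *Let Assumptions 1 and 2 hold.*

1. *Every cyclic plan ensures $(x(t),u(t))\in\mathcal Z$ for all $t\ge0$, with at most $b$ model updates in total.*
2. *Let $\delta>\delta_b$ with $\eta_b(\delta)\le\bar w$. Suppose that $\mathcal Z_x$ is covered by $Q$ sets of $V$-diameter at most*
$$
\chi:=(1-e^{-\rho T_s})(1-L_G/\rho)(\delta-\delta_b).
$$
*If some causal controller is $(\eta_b(\delta),\delta)$-safe on $[0,\infty)$, then a cyclic plan with at most $(Q+1)(2Q+1)^b$ nodes exists.*

Unlike the finite-horizon bound, $Q$ generally grows exponentially with $n$. It is the size of a state grid, as used for known models [15], [16]. For fixed $b$, an unknown function thus enlarges the safety certificate only polynomially.

### 4.3 Lower bound & discussion

A *convex tube* is a map $t\mapsto\mathcal C(t)$ whose values are convex subsets of $\mathcal Z$. Examples are ellipsoidal and polytopic state-input tubes, and the tubes of [4] or of the plausible scenarios in (8) for a constant metric and gain. For $b\ge1$, Problem (8) uses at most $(e+2eN/b)^b$ scenarios.

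**Theorem 4.** *There is a universal integer $C$ with the following property. For every positive multiple $b$ of $C$, there are instances with arbitrarily large $N$, two states, a squared exponential kernel and no noise, such that:*

1. *The hypotheses of Theorem 2 hold at level $b$.*
2. *Any family of convex tubes that contains, for each $g\in\mathcal G$, a trajectory satisfying (2) within one of its members has at least $(N/b)^{b/(2C)}$ members.*

The bound holds for any feedback law, even one that knows $g$. It counts tubes over the whole horizon, and it does not cover nonconvex cross-sections or scenario graphs whose branches merge.

To reduce the GP error bound to $\epsilon<\bar w$, the logarithm of the number of scenarios in (8) is $O((\bar w/\epsilon)^2\log(N+1))$. The corresponding bounds for sampled models in [7] are $O(\epsilon^{-n/\nu})$ for Matérn-$\nu$ kernels and $O(\log^{n+1}(1/\epsilon))$ for the squared exponential kernel. Those bounds do not depend on the horizon and are smaller for smooth kernels in low dimension. Our count does not involve $n$, because the nominal model has to be accurate only at the current nominal state. The margins (10) still depend on the system through the constants in Assumptions 1 and 2.

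The results bound the size of the OCP, which is in general nonconvex and grows exponentially with $b$. There is a convex special case. Suppose that $f$ is affine, $B$ is constant, $h_j,h_f,\ell$ and $\mathcal U$ are convex, and the kernel involves only states that are influenced by neither $u$ nor $g$. After fixing $\delta_s(0)=\delta_b$, as in the proof of Theorem 2, the quantities in (6) are constants. Implausible nodes can then be deleted beforehand, and the remaining problem is convex.

## 5 Analytical example

We give a task that requires both the correlations of the GP and the anticipation of measurements.

### 5.1 Setup

Consider a vehicle with position $x_1$ and deflection $x_2$,
$$
\dot x_1=u_1,\qquad\dot x_2=-x_2+g(x_1),\qquad x_0=0. \tag{12}
$$
There is no noise and no offline data, and $\ell=0$. The set $\mathcal G$ is the unit ball for the kernel $k(x_1,x_1')=e^{-(x_1-x_1')^2/2}$. Hence $\mu=0$ and $w\equiv1$, and all functions in $\mathcal G$ are bounded by one and 1-Lipschitz.

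We choose $V(x,z)^2=(x_1-z_1)^2+(x_2-z_2)^2/4$ and the feedback $u_1=v_1-(x_1-z_1)$. Then $\frac{d}{dt}(x-z)=-(x-z)+G(a-\bar a)$, which gives $\rho=L_g=1$ and $G_M=L_G=1/2$. If the constraints imply $|u_1|\le1$, we may take $L_t=1$. With $T_s=\alpha=1/\sqrt{b+1}$, the margins (10) are
$$
\delta_b=2\alpha,\qquad\eta_b(\delta_b)=6\alpha. \tag{13}
$$

The vehicle has to leave through one of two exits, $h_f=10-|x_1|$, by the time $T_f=700$. The constraints are
$$
|u_1|\le0.1,\quad|x_1|\le12,\quad|x_2|\le3,\quad\min\{x_2-0.9,\ |x_1|-9\}\le0,
$$
for which $c_j=2$ is valid. The last constraint limits the deflection at the exits.

### 5.2 Results

*Pointwise bounds do not suffice.* The function $g\equiv1$ satisfies $|g-\mu|\le w$ and the Lipschitz bound. It gives $x_2(t)>0.9$ for $t\ge3$, before either exit can be reached. Hence any formulation that uses only these two bounds, such as the prediction in [4], is infeasible for this task at $t=0$.

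*The exit cannot be chosen in advance.* Let $g=k(10,\cdot)\in\mathcal G$ and $x_1(t)=10$. Then $t\ge100$ and
$$
x_2(t)\ge\int_0^te^{-\tau}(1-0.005\tau^2)\,d\tau>0.9 .
$$
The right exit is therefore closed for this function. Its mirror image closes the left exit.

*Problem (8) is feasible for $\alpha=1/200$.* Consider a controller that moves right at speed $0.05$. If $x_1\ge4$ and $a(t_k)>0.8$ at a sampling time, it reverses and moves left from then on. It stops when it reaches $x_1\ge10.5$ without reversing, or $x_1\le-10.5$. This takes less than $700$ time units.

Let $a$ be $6\alpha$-consistent with $\tilde g$, so that $|x_2|\le2$. Every visited position with $x_1\ge5$ is within $\alpha$ of a sample that passed the test. Hence $a\le0.8+13\alpha$ there.

For $x_1\ge4$ and $x_1'\le-4$, the norm bound gives $\tilde g(x_1)+\tilde g(x_1')\le\sqrt{2+2e^{-32}}<1.42$. After a reversal, we therefore have $a\le0.62+12\alpha$ at all positions below $-4$.

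Whenever $|x_1|\ge8$, the vehicle has spent the last $60$ time units in $|x_1|\ge5$. Thus
$$
x_2\le0.8+13\alpha+2e^{-60}<0.9-4\alpha .
$$
The remaining constraints and the terminal condition also hold with the margins (13), so Theorem 2 applies. The level used here is large, and the example is intended as a qualitative separation.

## 6 Conclusion

We have presented a GP-MPC formulation whose feasibility is sufficient for safety and, up to explicit margins, necessary for any deterministic causal controller to solve the task. The results require bounded noise and $\rho>L_G$. Planning for $b$ model updates reduces the GP error bound by the factor $\sqrt{b+1}$, with a number of scenarios that is polynomial in the horizon for fixed $b$. Open issues include closing the gap that remains at a fixed noise level, removing the condition $\rho>L_G$, and developing solvers that generate only the active scenarios.

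## A Details of the Proofs

Appendices A.1 and A.2 prove the auxiliary results of Section 3. Appendix A.3 establishes the closed-loop properties, and Appendices A.4–A.6 prove the results of Section 4.

### A.1 Proof of Proposition 1

The integers satisfying (4) form a non-empty interval, so $i_k$ is well defined. Suppose $i_k>0$ and write $R_k=y_k-\bar g_{k-1}(\zeta_k)$. Since $i_k$ satisfies (4), we have $R_k-(i_k-1)w_b(\zeta_k)\ge-m_k$. Since $i_k-1$ violates (4), it follows that
$$
R_k-(i_k-1)w_b(\zeta_k)>w_b(\zeta_k)+m_k .
$$
Together with $|y_k-g(\zeta_k)|\le m_k$, this gives $(g-\bar g_{k-1})(\zeta_k)>i_k\alpha\sigma(\zeta_k)$. By the reproducing property, $\|\phi_{\zeta_k}\|_\Sigma=1$ and $\langle g-\bar g_{k-1},\phi_{\zeta_k}\rangle_\Sigma>i_k\alpha$. Therefore
$$
\begin{aligned}
\|g-\bar g_k\|_\Sigma^2&=\|g-\bar g_{k-1}\|_\Sigma^2-2i_k\alpha\langle g-\bar g_{k-1},\phi_{\zeta_k}\rangle_\Sigma+i_k^2\alpha^2\\
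&<\|g-\bar g_{k-1}\|_\Sigma^2-i_k^2\alpha^2 .
\end{aligned}
$$
The case $i_k<0$ is symmetric, and the model is unchanged if $i_k=0$. Summing and using (3) shows that every partial sum satisfies $\sum i_k^2<\beta^2/\alpha^2=b+1$. Since the sums are integers, they are at most $b$.

An integer string with $\|s\|^2\le b$ satisfies $\sum_k|s_k|\le b$. Its positive and negative parts form a vector in $\mathbb N^{2N}$ with sum at most $b$, and this vector determines the string. There are $\binom{2N+b}{b}$ such vectors. $\square$

### A.2 Proof of Lemma 2

The set $\mathcal G$ is weakly compact and point evaluations are weakly continuous. Hence $\mathcal Y=\{(\tilde g(\zeta_r))_{r\preceq s}:\tilde g\in\mathcal G\}$ is convex and compact. By (5c), all scalings are non-negative, so the box $\mathcal B=\prod_{r\preceq s}[a_r-e_r,a_r+e_r]$ is non-empty. The node is plausible exactly when $\mathcal Y\cap\mathcal B\neq\emptyset$, and
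$$
\Psi_s=\min_{y\in\mathcal B}\lambda_s^\top y-\max_{y\in\mathcal Y}\lambda_s^\top y .
$$
If the sets intersect, this is non-positive. Otherwise, strict separation gives a multiplier with $\Psi_s>0$, which can be scaled by any positive factor. $\square$

### A.3 Proof of Theorem 1

We first treat a single sampling interval.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that $h_j(z_s,v_s)+c_j\delta_s\le0$ on $[0,T_s)$ for all $j$, that $V(x(t_k),\zeta_s)\le\delta_s(0)$, and that*
$$
|g(x(t_k))-a_s|\le w_b(\zeta_s)+2\bar\varepsilon+L_g\delta_s(0). \tag{14}
$$
*Then step 4 of Algorithm 1 gives $V(x(t_k+\tau),z_s(\tau))\le\delta_s(\tau)$ for all $\tau\in[0,T_s]$.*

*Proof.* Let $[0,\tau^*]\subseteq[0,T_s]$ be the largest interval on which the claim holds, and suppose $\tau^*<T_s$. On this interval, $(x,z_s,v_s)\in\mathcal A_0$ and hence $(x,u)\in\mathcal Z$. Assumption 1(iii) gives
$$
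|g(x(t_k+\tau))-g(x(t_k))|\le L_t\tau^*<\Delta,\qquad\tau\in[0,\tau^*].
$$
By continuity, there is a longer interval on which this difference is at most $\Delta$ and $V\le\delta_s+\gamma_0$. On that interval, Assumption 2(ii) and (14) yield
$$
\dot V\le-\rho V+L_G\delta_s(0)+G_M\big(w_b(\zeta_s)+2\bar\varepsilon+\Delta\big)+E_M .
$$
Subtracting (5c) gives $\frac{d}{d\tau}(V-\delta_s)\le-\rho(V-\delta_s)$. Hence $V\le\delta_s$ on the longer interval, which is a contradiction. $\square$

**Part I [Robust prediction]:** Let $s$ denote the string after step 2 at time $t_k$. We prove by induction on $k$ that
$$
V(x(t_k),\zeta_k)\le\delta_{s^-}(T_s),\qquad|g(x(t_k))-g(\zeta_k)|\le L_gV(x(t_k),\zeta_k). \tag{15}
$$
This holds for $k=0$, since $\zeta_0=x_0$.

Suppose it holds up to $k$. Then $|y_i-g(\zeta_i)|\le m_i$ for all $i\le k$. By Proposition 1, $s$ is a node of the tree, and (4) and (5a) give $\bar g_s=\bar g_k$. Moreover, $V(x(t_k),\zeta_s)\le\delta_s(0)$, so $m_k\le\bar\varepsilon+L_g\delta_s(0)$. Inequality (4) now yields
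$$
|g(\zeta_s)-a_s|\le w_b(\zeta_s)+2m_k\le e_s,\qquad
|g(x(t_k))-a_s|\le w_b(\zeta_s)+m_k+\bar\varepsilon .
$$
The second inequality implies (14). The first, together with its counterparts at earlier times, shows that $s$ is plausible with $\tilde g=g$.

By Lemma 2, $\Psi_s\le0$, so Lemma 3 applies. Thus $V\le\delta_s$ and $(x,z_s,v_s)\in\mathcal A_0$ on $[t_k,t_{k+1})$. Assumption 2(i) and continuity give (15) at $t_{k+1}$.

**Part II [Recursive feasibility]:** Shrinking $\mathcal G$ can only increase $\Psi_r$ in (7). The previous solution, restricted to $s$ and its descendants, therefore remains feasible in step 3. Part I applies to any replacement, because it retains $\delta_s(0)\ge\delta_{s^-}(T_s)$ and $g\in\mathcal G$. The bound on the number of model changes follows from Proposition 1.

**Part III [Constraints and cost]:** Part I and Assumption 2(i) give $(x,u)\in\mathcal Z$ and $\ell(x,u)\le\ell(z_s,v_s)+c_\ell\delta_s$ on each interval. The final leaf is plausible, so its terminal and cost constraints hold with $\Psi_s\le0$. Hence $h_f(x(T_f))\le0$, and the cost is at most $J$. $\square$

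### A.4 Proof of Theorem 2

The following lemma converts a controller into a plan. It is also used for Theorem 3.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $\delta\ge\delta_b$ and $\eta:=\eta_b(\delta)\le\bar w$, and let $\pi$ be $(\eta,\delta)$-safe on $[0,T)$. Then there is a plan on all nodes of length at most $T/T_s$, with $\delta_s(0)\ge\delta$, such that every plausible node $s$ of length $k$ satisfies:*

*(a) The concatenation of $(z_r,v_r)$, $r\preceq s$, is the response of $\pi$ to a signal that is $\eta$-consistent up to $t_k$.*

*(b) For $\tau\in[0,T_s]$,*
$$
\delta_s(\tau)\le\delta-(1-e^{-\rho\tau})(1-L_G/\rho)(\delta-\delta_b). \tag{16}
$$

*Proof.* We construct the plan recursively. Once it is defined on the ancestors of $s$, equation (5a) determines $a_s$. Let $a^s$ be a signal that takes the values $a_r$, $r\preceq s$, on successive sampling intervals. Let $v_s$ be the segment of $\pi(a^s)$ on the interval belonging to $s$, and set
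$$
\delta_s(0)=\max\{\delta,\ \delta_{s^-}(T_s)\}.
$$
By causality, the earlier segments of $\pi(a^s)$ are those already assigned to the ancestors. The equations (5b) have unique solutions on $[0,T_s]$, since $f,B$ are Lipschitz and the segments are bounded. Hence the nominal trajectory along $s$ is the response of $\pi$ to $a^s$.

Now let $s$ be plausible, and fix $\tilde g$ satisfying (6). We show by induction along the prefixes $r\preceq s$ that $\delta_r$ satisfies (16) and that
$$
|a_r-\tilde g(z_r(\tau))|\le\eta,\qquad\tau\in[0,T_s]. \tag{17}
$$
Suppose both hold for all earlier prefixes. Then $\delta_r(0)=\delta$. Also $\zeta_r\in\mathcal Z_x$, either because $\zeta_r=x_0$, or by (9) and the closedness of $\mathcal Z_x$. Thus $w(\zeta_r)\le\bar w$, and (5c) and (10) give
$$
\dot\delta_r\le-\rho\delta_r+L_G\delta+(\rho-L_G)\delta_b .
$$
Integration yields (16).

For (17), note that (6) and (10) give $|a_r-\tilde g(\zeta_r)|\le e_r\le\eta-\Delta$. Let $[0,\tau^*]\subseteq[0,T_s]$ be the largest interval on which (17) holds, and let $t_i$ be the starting time of $r$. The signal $a^s$ is then $\eta$-consistent up to $t_i+\tau^*$. By (9), $(z_r,v_r)\in\mathcal Z$ on $[0,\tau^*)$. Since $\eta\le\bar w$, Assumption 1(iii) applies and gives
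$$
|a_r-\tilde g(z_r(\tau^*))|\le\eta-\Delta+L_t\tau^* .
$$
If $\tau^*<T_s$, the right-hand side is smaller than $\eta$, which contradicts maximality by continuity. This proves (17), and hence (a). $\square$

To prove Theorem 2, apply Lemma 4 with $\delta=\delta_b$ and $T=T_f$, and set $J=J_\pi+c_\ell\delta_bT_f$.

At a plausible node, choose $\lambda_s=0$, so that $\Psi_s=0$. All its prefixes are plausible, so $\delta_r\le\delta_b$ for $r\preceq s$. Lemma 4(a) and Definition 1 then give the path constraints in (8) and, at a leaf, the terminal and cost constraints.

At an implausible node, the left-hand sides of the constraints are bounded. By Lemma 2, the multiplier $\lambda_s$ can be chosen so that all of them hold. This choice affects no other node.

Thus (8) is feasible with value $J$. The closed-loop claim follows from Theorem 1. $\square$

### A.5 Proof of Theorem 3

**Part I [Safety]:** We repeat the induction in Appendix A.3. The current node is the string $(i_0,\dots,i_k)$ with some zeros deleted. A return deletes only trailing zeros, so it changes neither $\|s\|$ nor the nominal model. Hence Proposition 1 still ensures that the selected child exists. The inequality $|g(\zeta_r)-a_r|\le e_r$ is established when a node $r$ is entered, so every visited node is plausible.

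The induction step used only $V(x(t_k),\zeta_k)\le\delta_r(0)$ for the selected child $r$, and the second inequality in (15). It remains to check these after a return from $s$ to $s'$, when $\zeta_k=z_{s'}(T_s)$.

The first follows from Lemma 3, the triangle inequality and (11), for every child of $s'$. For the second, consider the child $r=(s',0)$. It is a prefix of $s$ and therefore plausible. By property (a) of a cyclic plan, $(x(t_k),\zeta_k,v_r(0))\in\mathcal A_0$, so Assumption 2(i) gives the inequality. The induction thus continues for all $k$.

**Part II [Existence]:** Take the plan of Lemma 4 with $T=\infty$. Cut each branch at its first node $s$ that is either implausible or has a proper prefix $s'$, possibly empty, such that $s$ extends $s'$ by zeros only and
$$
V(z_s(T_s),z_{s'}(T_s))\le\chi .
$$
Property (a) follows from Lemma 4 and (9). At a plausible leaf, (16) gives $\delta_s(T_s)\le\delta-\chi$. Since $\delta_r(0)\ge\delta$ for all non-empty $r$, condition (11) holds.

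The end points of the root and of all plausible nodes lie in $\mathcal Z_x$. Among any $Q+1$ of them, two lie in the same covering set. Hence a non-leaf node has at most $Q-1$ trailing zeros.

In every remaining string, each nonzero entry is therefore immediately preceded by at most $Q-1$ zeros, and there are at most $Q$ trailing zeros. If the string has $j$ nonzero entries, their moduli sum to at most $b$, which leaves at most $\binom bj$ choices for these moduli. The number of nodes is at most
$$
(Q+1)\sum_{j=0}^b\binom bj(2Q)^j=(Q+1)(2Q+1)^b .\qquad\square
$$

### A.6 Proof of Theorem 4

We take $C=3\cdot10^6$ and make no attempt to optimize this constant. Let $b=Cq$, let $M\ge q^2$ be an integer, and set $P=4M+1$.

We use system (12) with the kernel, set $\mathcal G$, tube ingredients and sampling period $T_s=\alpha$ of Section 5.1. We add two inputs $u_2,u_3$ that do not enter the dynamics, with feedback $u_2=v_2$, $u_3=v_3$. With $\Lambda=16\alpha$, the constraints are
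$$
|u_1|\le1,\quad-1\le x_1\le P+2,\quad|x_2|\le3,\quad
|u_{i+1}-\Lambda\sin(x_i/\Lambda)|\le\Lambda/2,\quad i=1,2 .
$$
Again $c_j=2$ is valid. We set $h_f=P-x_1$ and $N=\lceil(2P+1)/\alpha\rceil$, and let $\mathcal U$ consist of the constant segments.

**Part I [Feasibility]:** Consider the controller $u_1=1/2$, $u_{i+1}=\Lambda\sin(\xi_i(t_k)/\Lambda)$ on $[t_k,t_{k+1})$. A $6\alpha$-consistent signal satisfies $|a|\le2$, so $|\xi_2|\le2$ and $|\dot\xi_2|\le4$. Hence
$$
|u_{i+1}-\Lambda\sin(\xi_i/\Lambda)|\le4\alpha=\Lambda/2-2\delta_b .
$$
Moreover, $\xi_1$ increases from $0$ to a value in $[P+\frac12,P+1]$. Since $\alpha\le1/8$, all constraints and the terminal condition hold with the margins (13), and $6\alpha\le\bar w$. This proves the first claim.

**Part II [Width of a convex tube]:** Suppose that a convex subset of $\mathcal Z$ contains two points whose coordinates $x_i$ differ by at least $3\pi\Lambda$. On the segment between them, $u_{i+1}$ is an affine function of $x_i$. The segment passes three consecutive extrema of $\sin(x_i/\Lambda)$, where the constraint forces $u_{i+1}$ to alternate in sign. This is impossible. Two trajectories in the same convex tube therefore differ by at most $D:=151\alpha$ in each state.

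**Part III [Counting]:** Let $\theta=1/\sqrt{2q}$. For each set $I\subseteq\{1,\dots,M\}$ with $q$ elements, define
$$
g_I=\theta\sum_{i\in I}k(4i,\cdot).
$$
Since $\|g_I\|_k^2\le\theta^2q\big(1+2\sum_{j\ge1}e^{-8j^2}\big)\le1$, we have $g_I\in\mathcal G$. For $i\in I\setminus I'$ and $|x_1-4i|\le1$,
$$
g_I(x_1)-g_{I'}(x_1)\ge\theta\Big(e^{-1/2}-2\sum_{j\ge1}e^{-(4j-1)^2/2}\Big)\ge\theta/2 .
$$

Suppose that trajectories $x$ and $x'$ for $g_I$ and $g_{I'}$, with $I\ne I'$, satisfy (2) and lie in the same convex tube. Choose $i\in I\setminus I'$. The position $x_1$ passes $4i$ at some time $\bar t\in[4,T_f)$, and $|x_1-4i|\le1$ on $[\bar t-1,\bar t]$. On this interval, Part II and the Lipschitz bound on $g_{I'}$ give
$$
\frac{d}{dt}(x_2-x_2')=-(x_2-x_2')+g_I(x_1)-g_{I'}(x_1')\ge\theta/2-2D .
$$
Integration yields $2D\ge\theta/2-2D$, that is, $\theta\le1208\alpha$. However, $\theta/\alpha>\sqrt{C/2}>1224$, which is a contradiction.

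The family therefore has at least $\binom Mq\ge(M/q)^q\ge M^{q/2}$ members. Finally, $N\le12M\sqrt{b+1}\le Mb$, so $M^{q/2}\ge(N/b)^{b/(2C)}$. Since $M$ can be arbitrarily large, so can $N$. $\square$
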